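\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{mainxx}[theorem]{Main result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\Train}{\operatorname{Train}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
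\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Accuracy Limits\\-\\A Square-Root Law for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average kernel size of an inverse problem determines the smallest mean squared error that any reconstruction method can reach. The known guarantees for computing it require several solutions for each measurement, which ordinary datasets do not contain. We determine how well it can be computed without them, from $n$ independent ground-truth signals and the distribution of the noiseless measurements. For every forward model, noise model, measurement distribution and $n\ge2$, the minimax error equals $\omega_n+n^{-1/2}$ up to a universal factor. Here $\omega_n$ is the value of a semidefinite program that involves no ground truth. The upper bound holds for every bounded signal set. The lower bound holds as soon as signals may be reflected along one kernel direction. As a consequence we obtain a square-root law: at fixed accuracy, the number of ground-truth signals needed to \emph{compute} the accuracy limit is the square root of the number needed to \emph{reach} it by training. For Gaussian measurements in $m$ dimensions, polynomially many signals suffice, whereas exponentially many are necessary if the measurement distribution is unknown. A version with finitely many unlabelled measurements has an error bound that involves only those measurements.
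\end{abstract}

\paragraph*{Keywords}
Inverse problems, accuracy bounds, average kernel size, minimax estimation, semidefinite programming

\section{Introduction}

Learned methods for tomography, microscopy and super-resolution are trained on ground-truth signals. These are usually the expensive part of a dataset. A fully sampled scan or a high-resolution aerial image costs far more than its undersampled counterpart, and measurements alone are often plentiful. When the forward model loses information, there is also an accuracy limit that no amount of training can pass \cite{GCAH}. One would like to know this limit before paying for a large training set.

\subsection{How much ground truth does an accuracy limit cost?}

Gottschling, Iagaru, Gawlikowski and Sgouralis \cite{GIGS} bound the accuracy limit by the average kernel size, an average distance between signals that explain the same measurement. Their algorithm and its convergence theory rest on samples from the feasible set of each measurement. They identify this requirement as a limitation, and propose looking for estimators that do without pairs of ground truth and measurement \cite[Section 7]{GIGS}.

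Some ground truth is unavoidable, because measurements say nothing about the part of a signal that lies in the kernel. The question is how much, and whether it is less than training would need. We answer both questions for arbitrary forward models.

\section{Overview of the paper}

We first describe the problem and its obstacles, and then summarize the results.

\subsection{Problem outline}

A signal $X$ has a noiseless measurement $U=G(X)$, and we observe a noisy version $Y$ of $U$. The task is to recover a target $B$ with values in a Hilbert space. The target may be $X$ itself or a feature of it. If $\mu$ is the law of $(U,B)$, the \emph{accuracy limit} is
\begin{equation}\label{eq:limit}
R(\mu)=\inf_{\phi}\E|B-\phi(Y)|^2=\tfrac12\,\E|B-B'|^2 .
\end{equation}
The infimum runs over all measurable inverse maps, and $B'$ is a conditionally independent copy of $B$ given $Y$. Thus $\sqrt{2R(\mu)}$ is the measure-theoretic average kernel size with exponent $2$ \cite{GCAH,GGC}. We assume that the forward model, the noise model and the law $\rho$ of $U$ are known. The dependence of $B$ on $U$ is unknown, and is seen only through independent ground-truth samples.

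\subsection{Challenges for computing accuracy limits from data}

\noindent\textit{(i) Datasets contain no feasible sets.} In high dimension, two independent signals are rarely plausible explanations of the same measurement. The accuracy limit of a finite dataset can then be nearly zero while $R(\mu)$ is large.

\medskip\noindent\textit{(ii) Training gives only one side.} The test error of a trained method bounds $R(\mu)$ from above. It does not tell us whether more data would help.

\medskip\noindent\textit{(iii) There is no preferred basis.} Sharp rates for quadratic functionals are usually derived in a basis that diagonalizes the functional and respects the parameter set. A general forward model provides no such basis, and we assume no smoothness of the prior.

\subsection{Contributions}

We introduce the \emph{pair modulus} $\omega_n$ of a forward problem. Consider similarity scores built from bounded feature vectors, whose root mean square on independent pairs is at most $1/n$. Then $\omega_n$ is the largest mean that such a score can have on pairs that share a measurement.

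\begin{mainxx}[Optimal Computation of the Accuracy Limit - Theorem \ref{thm:main}]
For every forward problem, the smallest worst-case error with which $R(\mu)$ can be estimated from $n$ ground-truth signals is $\omega_n+n^{-1/2}$, up to a universal factor. It is attained by a weighted average over pairs of signals, with weights given by a semidefinite program.
\end{mainxx}

With $n$ pairs drawn from feasible sets, \eqref{eq:limit} gives error $n^{-1/2}$. So $\omega_n$ is the price of not having such pairs.

\begin{mainxx}[Square-Root Law - Theorem \ref{thm:sqrt}]
For every forward problem and large $n$, the accuracy limit can be estimated with small error from $n$ ground-truth signals if and only if it can be nearly reached by training on $n^2$ of them. The quantitative form of this equivalence has universal constants.
\end{mainxx}

Both results concern the worst case over a class of priors, specified in Section \ref{sec:formulation}. The main step is the lower bound in the first result. It shows that no use of triples, higher-order statistics or trained networks improves on pairs by more than a constant factor.

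\subsection{Outlook and impact}

The pair modulus depends only on the forward model, the noise and $\rho$. It can therefore be evaluated before any ground truth is acquired, and it fixes the size of a pilot study. By the square-root law, such a study can assess a measurement design with far fewer signals than training for that design would need in the worst case.

\subsection{Outline}

Section \ref{sec:main} contains the estimator and the main theorems. Section \ref{sec:examples} evaluates them in examples. Section \ref{sec:pool} replaces $\rho$ by finitely many unlabelled measurements. Earlier work is discussed in Section \ref{sec:previous}, and all proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Problem formulation}\label{sec:formulation}

A \emph{forward problem} consists of standard Borel spaces $\cU$ and $\mathcal Y$, a probability measure $\rho$ on $\cU$, and a Markov kernel $P$ from $\cU$ to $\mathcal Y$. Let $H$ be a separable real Hilbert space with norm $|\cdot|$, and fix a unit vector $v\in H$. A \emph{prior} is a law $\mu$ of $(U,B)\in\cU\times H$. Given $(U,B)$, the measurement $Y$ has law $P(\cdot|U)$. Put
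\[
\cP_{\rm ball}=\{\mu: U\sim\rho,\ |B|\le1\},\qquad
\cP_{\pm}=\{\mu: U\sim\rho,\ B\in\{v,-v\}\},
\]
and fix any class $\cP$ with $\cP_\pm\subset\cP\subset\cP_{\rm ball}$. We compare
\begin{align*}
\Est_n&=\inf_{\widehat R}\sup_{\mu\in\cP}\E|\widehat R-R(\mu)|,\\
\Train_N&=\inf_{\widehat\phi}\sup_{\mu\in\cP}\big(\E|B-\widehat\phi(Y)|^2-R(\mu)\big).
\end{align*}
The number $\widehat R$ is computed from $n$ independent samples $(U_i,B_i)\sim\mu$. The inverse map $\widehat\phi$ is computed from $N$ such samples and tested on a fresh one. Both may be randomized and may depend on $(\rho,P)$. Noisy versions of the $U_i$, and further unlabelled measurements, can thus be simulated and add nothing. Our upper bounds use only $\cP\subset\cP_{\rm ball}$, and our lower bounds use only $\cP\supset\cP_\pm$.

\begin{remark}[Scope of the formulation]
(a) The map $G$ may be nonlinear. The kernel $P$ covers additive, multiplicative and mixed noise that is independent of the signal, as well as photon counts. For any bounded signal set the upper bounds apply to $B=X$, after rescaling. For additive Gaussian or bounded noise in $\R^m$, the law of $Y$ determines $\rho$ by deconvolution. Knowing $\rho$ then amounts to having unlimited noisy measurements.

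(b) If $G=A$ is linear, let $B$ be the projection of $X$ onto $\ker A$. The optimal error on the other component $A^\dagger U$ is determined by $(\rho,P)$, so $R(\mu)$ is the only unknown part of the full limit. The class $\cP_\pm$ consists of the priors on the signals $A^\dagger u\pm v$. These are reflected pairs, as in the fast lower bound of \cite{GIGS}. If only $\pm\delta v$ is admissible, the lower bounds are multiplied by $\delta^2$. For example, consider super-resolution of images in $[0,1]^d$ from averages over blocks of even size. Kernel components have norm at most $\sqrt d/2$. If the block averages lie in $[\beta,1-\beta]$, a checkerboard pattern gives $\delta=2\beta$ in every dimension.

(c) Suppose that a loss has the form $d(x,x')^p=|\Psi(x)-\Psi(x')|^2$ for a bounded map $\Psi$ into $H$. This holds for the $\ell_1$ distance with $p=1$ on bounded sets. Taking $B=\Psi(X)$, our estimator computes the average kernel size for that loss.

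(d) With no ground truth the minimax error is at least $1/2$. The priors with $B=v$ and with $B$ an independent random sign times $v$ produce the same measurements, and have limits $0$ and $1$.
\end{remark}

Let $\nu$ be the law of $Y$. A \emph{feasible pair} $(U,U')$ consists of two conditionally independent draws of $U$ given $Y\sim\nu$. Define
\[
T:L^2(\rho)\to L^2(\nu),\quad Tf(y)=\E[f(U)\,|\,Y=y],\qquad M=T^*T .
\]
Then $Mf(u)=\E[f(U')\,|\,U=u]$ and $0\preceq M\preceq I$. Operators act on vector-valued functions coordinatewise. Write $f(u)=\E[B\,|\,U=u]$. The optimal inverse map is $Tf$, so
\begin{equation}\label{eq:quad}
R(\mu)=\E|B|^2-\ip{f}{Mf},\qquad
\E|B-\phi(Y)|^2-R(\mu)=\|\phi-Tf\|^2_{L^2(\nu)} .
\end{equation}

\subsection{An algorithm for the average kernel size without feasible sets}

A \emph{feature map} is a measurable map $a:\cU\to\R^r$, for some finite $r$, with $|a(u)|\le1$ for all $u$. Its second moment matrix is $C_a=\E\,a(U)a(U)^{\mathsf T}$. Let $\cG$ be the set of all functions
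\[
\Gamma(u,u')=\ip{a(u)}{Ja(u')},
\]
where $a$ is a feature map and $J$ is a symmetric matrix with $-I\preceq J\preceq I$. We identify a function in $L^2(\rho\otimes\rho)$ with its integral operator, so that its norm $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Elements of $\cG$ have finite rank. For a bounded self-adjoint operator $D$ on $L^2(\rho)$ put
\[
\ip{D}{\Gamma}=\Tr(D\Gamma)=\sum_{j,l}J_{jl}\ip{a_j}{Da_l},\qquad
\|D\|_{\cG}=\sup_{\Gamma\in\cG}\ip{D}{\Gamma}.
\]
In particular $\ip{M}{\Gamma}=\E\,\Gamma(U,U')$ for a feasible pair. By Grothendieck's inequality, $\|D\|_\cG$ is equivalent to the norm of $D$ from $L^\infty$ to $L^1$, and hence to the cut norm \cite{Groth,AN}. The proofs do not need this fact.

\begin{definition}[Pair Modulus]
The pair modulus of a forward problem is
\[
\omega_n=\sup\big\{\E\,\Gamma(U,U'):\ \Gamma\in\cG,\ \|\Gamma\|_2\le1/n\big\}\in[1/n,1].
\]
\end{definition}

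\begin{lemma}[Dual Form]\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
\omega_n=\min_\kappa\Big\{\|M-\kappa\|_\cG+\frac{\|\kappa\|_2}{n}\Big\},
\end{equation}
where the minimum is over symmetric $\kappa\in L^2(\rho\otimes\rho)$ and is attained.
\end{lemma}

For finite $\cU$ this is an ordinary semidefinite program, written out in \eqref{eq:sdp}.

\begin{algorithm}[h]
\caption{Estimating the accuracy limit from independent signals}\label{alg}
\begin{algorithmic}[1]
\Require a forward problem $(\rho,P)$ and samples $(U_i,B_i)_{i=1}^n$, $n\ge2$
\State Find a minimizer $\kappa$ of \eqref{eq:dual}. \Comment{This step uses no ground truth.}
\State \Return $\displaystyle\widehat R=\frac1n\sum_{i=1}^n|B_i|^2-\frac1{n(n-1)}\sum_{i\ne j}\kappa(U_i,U_j)\ip{B_i}{B_j}$
\end{algorithmic}
\end{algorithm}

The weights may be negative. They need not concentrate on pairs that could share a measurement.

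\subsection{Sharp bounds for computing the accuracy limit}

\begin{theorem}[Optimal Computation of the Accuracy Limit]\label{thm:main}
For every forward problem and every $n\ge2$,
\[
\frac1{250}\Big(\omega_n+\frac1{\sqrt n}\Big)\ \le\ \Est_n\ \le\ 3\,\omega_n+\frac2{\sqrt n}.
\]
Algorithm \ref{alg} satisfies the upper bound for every $\mu\in\cP_{\rm ball}$.
\end{theorem}

The theorem also yields confidence bounds. Run Algorithm \ref{alg} on $b$ independent batches of size $n$ and take the median. By the Markov and Hoeffding inequalities, the result is within $12\omega_n+8/\sqrt n$ of $R(\mu)$ with probability at least $1-e^{-b/8}$. The lower end of this interval then bounds the generalization error of all inverse maps at once.

\subsection{The square-root law}

The counterpart of $\omega_n$ for training is
\[
\tau_N=\sup\big\{\|T\psi\|^2:\ \psi\text{ a feature map},\ C_\psi\preceq I/N\big\}\le1 .
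\]
We need the following auxiliary result.

\begin{proposition}[Cost of Training]\label{prop:train}
For every forward problem and every $N\ge1$, we have $\tau_N/(2\pi)\le\Train_N\le\tau_N$.
\end{proposition}

Let $n^*(\varepsilon)$ be the least $n\ge2$ with $\Est_n\le\varepsilon$, and let $N^*(\varepsilon)$ be the least $N\ge1$ with $\Train_N\le\varepsilon$. Either may be infinite.

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
For every forward problem, all $n\ge2$ and all $N\ge1$,
\begin{equation}\label{eq:moduli}
\tau_{n^2}\ \le\ \omega_n\ \le\ \tau_N+\frac{\sqrt{2N\tau_N}}{n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:sqrt}
\frac1{250}\Train_{n^2}\ \le\ \Est_n\ \le\ 30\sqrt{\Train_{n^2}}+\frac2{\sqrt n},
\end{equation}
and for $0<\varepsilon<1$,
\begin{equation}\label{eq:complexity}
n^*(\varepsilon)\ge\sqrt{N^*(250\varepsilon)},\qquad
n^*(32\varepsilon)\le\Big\lceil\max\Big\{\sqrt{N^*(\varepsilon)/\varepsilon},\ \varepsilon^{-2}\Big\}\Big\rceil .
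\end{equation}
\end{theorem}

Thus the quadratic saving is available for every forward problem, and no forward problem allows a larger one. In particular, $\Est_n\to0$ if and only if $\Train_N\to0$.

\section{Computing the rates in examples}\label{sec:examples}

\subsection{Quantized and erased measurements}

Taking $N=n^2$ in \eqref{eq:moduli} gives $\tau_{n^2}\le\omega_n\le(1+\sqrt2)\sqrt{\tau_{n^2}}$. Both ends occur.

First let $\rho$ be uniform on $q$ points and let $Y=U$. Then $M=I$, so $\ip{M}{\Gamma}=\Tr\Gamma\le\sqrt q\,\|\Gamma\|_2$. Also $\|T\psi\|^2=\Tr C_\psi$, and $C_\psi$ has rank at most $q$. Multiples of the map sending $u$ to the $u$-th basis vector attain the resulting bounds. Hence
\[
\omega_n=\min\{1,\sqrt q/n\},\qquad\tau_N=\min\{1,q/N\},\qquad\omega_n=\sqrt{\tau_{n^2}}.
\]

Next let $\rho$ have no atoms. Let $Y=U$ with probability $\alpha$, and let $Y$ be blank otherwise. Then $Mf=\alpha f+(1-\alpha)\int f\,d\rho$. The indicators of $n^2$ cells of equal mass give $\tau_{n^2}\ge\alpha$, and the constant $\kappa=1-\alpha$ gives $\omega_n\le\alpha+1/n$. For $\alpha=1$ we get $\omega_n=1$. So without noise or atoms the limit cannot be estimated uniformly from any number of independent signals.

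\subsection{Undersampled measurements with Gaussian noise}

Let $U=AX\sim N(0,I_m)$ and $Y=U+e$, with independent noise $e\sim N(0,\sigma^2I_m)$ and $\sigma>0$. The bounded kernel component $B$ may depend on $U$ in any way. Put $\theta=1/(1+\sigma^2)$.

\begin{proposition}[Polynomial and Exponential Sample Sizes]\label{prop:gauss}
\leavevmode
\begin{itemize}
\item[(i)] For every integer $k\ge1$, we have $\omega_n\le\theta^k+(m+1)^{(k-1)/2}/n$.
\item[(ii)] Fix $\sigma$, fix $\gamma>0$ with $2\gamma\notin\mathbb N$, and let $n=\lceil m^\gamma\rceil$. As $m\to\infty$,
\[
\omega_n\to\theta^{\lceil2\gamma\rceil},\qquad\tau_n\to\theta^{\lceil\gamma\rceil}.
\]
\item[(iii)] Suppose instead that the law of $U$ on $\R^m$ is unknown and arbitrary, and that $B\in\{v,-v\}$. If $n\le\frac14\big(1+\frac1{2\sigma^2}\big)^{m/4}$, every estimator of $R(\mu)$ has worst-case expected error at least $1/8$.
\end{itemize}
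\end{proposition}

At fixed noise level and accuracy, knowledge of the measurement distribution therefore lowers the amount of ground truth from exponential to polynomial in $m$.

\section{Finitely many measurements under additional assumptions}\label{sec:pool}

We now drop the knowledge of $\rho$. Assume that $P(\cdot|u)$ has a jointly measurable density $p(\cdot|u)$ with respect to a $\sigma$-finite measure $\lambda$. Let $(U_i,B_i)_{i=1}^K$ be independent with law $\mu\in\cP_{\rm ball}$. We observe all the $U_i$, but $B_i$ only for $i\le n$, where $2\le n\le K$. With $0/0=0$, put
\[
w_j(y)=\frac{p(y|U_j)}{\sum_{l=1}^Kp(y|U_l)},\qquad
\widehat M_{ij}=\int p(y|U_i)\,w_j(y)\,d\lambda(y),\qquad
\widehat\eta=\frac1K\Tr\widehat M .
\]
The matrix $\widehat M$ is the operator $M$ of the \emph{empirical problem}. This is the forward problem on $\{1,\dots,K\}$ with the uniform law and the kernel $P(\cdot|U_i)$. For it, $\cG$ consists of the differences $\Gamma_+-\Gamma_-$ of positive semidefinite matrices whose sum has diagonal entries at most $1$. By semidefinite duality, \eqref{eq:dual} with $\kappa=KQ$ becomes
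\begin{equation}\label{eq:sdp}
\widehat\omega=\min\Big\{\frac1K\sum_{i=1}^Kt_i+\frac{\|Q\|_F}n:\
t\in\R^K,\ Q=Q^{\mathsf T},\ -\diag(t)\preceq\widehat M-Q\preceq\diag(t)\Big\}.
\end{equation}
Take the unique optimal $Q$ of least Frobenius norm. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,K\}$. Rename their distinct values $1,2,\dots$ in order of first appearance, so that all are at most $n$. Let $\widehat R$ be the output of Algorithm \ref{alg} with $\kappa=KQ$ on the samples $(I_j,B_{I_j})_{j=1}^n$.

\begin{theorem}[Finitely Many Unlabelled Measurements]\label{thm:pool}
We have
\[
\E|\widehat R-R(\mu)|\le\E\big[3\,\widehat\omega+8\,\widehat\eta\big]+\frac2{\sqrt n}+\frac2{\sqrt K}.
\]
As $K\to\infty$ with $n$ fixed, $\E\,\widehat\eta\to0$ and $\limsup\E\,\widehat\omega\le\omega_n$.
\end{theorem}

Both $\widehat\omega$ and $\widehat\eta$ are computed without ground truth. Enough unlabelled measurements thus recover the optimal rate of Theorem \ref{thm:main}.

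\section{Relation to previous work}\label{sec:previous}

The average kernel size was introduced in \cite{GCAH}. Its finite-sample version is due to \cite{GIGS}, and was extended to regression and classification in \cite{GGC}. The convergence results of both papers assume repeated conditional samples. Levin and Nadler \cite{LN} estimated denoising limits from a large database of clean patches. The comparison of empirical and true limits in Theorem \ref{thm:pool} follows their idea, but here only $n$ of the $K$ signals are needed in full.

Estimating an optimal error can be easier than attaining it. The closest results concern the best \emph{linear} predictor under isotropic designs in $\R^d$. There the optimal error can be estimated from order $\sqrt d$ samples, while learning needs order $d$; see Dicker \cite{Dicker}, Verzelen and Gassiat \cite{VG}, and Kong and Valiant \cite{KV}. Proposition \ref{prop:gauss}(i) is in essence their estimator applied to Hermite features. On finite alphabets with unknown input law, Jiao et al.\ \cite{Jiao} found a logarithmic gain. Theorems \ref{thm:main} and \ref{thm:sqrt} differ in that the limit is taken over all inverse maps, and the upper and lower bounds hold for each individual forward problem. The resampling argument in Proposition \ref{prop:gauss}(iii) is the standard one from distribution-free inference \cite{LB,MLB}.

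By \eqref{eq:quad}, we are estimating a quadratic functional. Second-order $U$-statistics are the classical tool \cite{Hoeffding,RLTV}. Donoho and Nussbaum \cite{DN} developed minimax quadratic estimation for diagonal functionals on orthosymmetric sets. Cai and Low \cite{CL} showed that quadratic estimators can be far from optimal on other sets. Juditsky and Nemirovski \cite{JNquad} construct estimators of general quadratic forms by convex programming. We know of no earlier lower bound that matches such a construction for all operators and all sample sizes. Proposition \ref{prop:train} belongs to the theory of near-optimal linear estimation \cite{DLM,JNlin}.

Two ideas in the proofs come from functional analysis. Taking signs of Gaussian variables, and absorbing the higher terms of the resulting power series into the extremal quantity, goes back to Grothendieck \cite{Groth}; see also \cite{AN}. The use of positivity of those terms in Proposition \ref{prop:train} is as in Nesterov \cite{Nesterov}. The comparison of two mixtures is Le Cam's method \cite{Tsybakov}.

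\section{Discussion and conclusion}

The accuracy limit of an inverse problem can be computed without feasible sets, and the pair modulus says how well. The result has three limitations. First, it is a worst-case statement over priors, with constants that we have not optimized. Structural knowledge of the prior can make both tasks easier. Second, Theorem \ref{thm:pool} uses noiseless unlabelled measurements, and by Proposition \ref{prop:gauss}(iii) their number may have to be exponential. In high dimension one therefore needs a model for the measurements, although none for the kernel component. Third, the lower bounds need a reflection direction common to all measurements. We do not know whether the square-root law holds for arbitrary signal sets, or for losses that do not embed in a Hilbert space.

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35, 2006.
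\bibitem{CL} T.~T.~Cai and M.~G.~Low. Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.}, 33, 2005.
\bibitem{Dicker} L.~H.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101, 2014.
\bibitem{DLM} D.~L.~Donoho, R.~C.~Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18, 1990.
\bibitem{DN} D.~L.~Donoho and M.~Nussbaum. Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity}, 6, 1990.
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem{GCAH} N.~M.~Gottschling, P.~Campodonico, V.~Antun and A.~C.~Hansen. On the existence of optimal multi-valued decoders and their accuracy bounds for ill-posed inverse problems. arXiv:2311.16898.
\bibitem{GGC} N.~M.~Gottschling, J.~Gawlikowski and M.~Caprio. Deterministic bounds on accuracy and stability of metric-space regression and classification. arXiv:2610.22564.
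\bibitem{GIGS} N.~M.~Gottschling, D.~Iagaru, J.~Gawlikowski and I.~Sgouralis. Average kernel sizes -- computable sharp accuracy bounds for inverse problems. arXiv:2510.10229.
\bibitem{Groth} A.~Grothendieck. R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo}, 8, 1953.
\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem{Jiao} J.~Jiao, Y.~Han, I.~Fischer-Hwang and T.~Weissman. Estimating the fundamental limits is easier than achieving the fundamental limits. arXiv:1707.01203.
\bibitem{JNquad} A.~Juditsky and A.~Nemirovski. Estimating linear and quadratic forms via indirect observations. arXiv:1612.01508.
\bibitem{JNlin} A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. arXiv:1602.01355.
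\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem{LB} Y.~Lee and R.~F.~Barber. Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}, 2021.
\bibitem{LN} A.~Levin and B.~Nadler. Natural image denoising: optimality and inherent bounds. \emph{CVPR}, 2011.
\bibitem{MLB} M.~M.~M\"uller, Y.~Luo and R.~F.~Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
\bibitem{Nesterov} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9, 1998.
\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen Tchetgen and A.~van der Vaart. Asymptotic normality of quadratic estimators. arXiv:1512.02280.
\bibitem{Tsybakov} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
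\bibitem{VG} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24, 2018.
\end{thebibliography}
}

\section{Proofs}\label{sec:proofs}

We begin with three facts that are used throughout.

\smallskip\noindent\textit{The class $\cG$.} It is symmetric under $\Gamma\mapsto-\Gamma$, and $|\Gamma|\le1$ for each of its elements. It is convex, by weighted direct sums of feature maps. It is closed under pointwise products, by tensor products of the feature maps and of the matrices $J$. The subclass $\cG_+$ of functions $\Gamma_\psi(u,u')=\ip{\psi(u)}{\psi(u')}$, with $\psi$ a feature map, is also convex and closed under products. On it, $\ip{M}{\Gamma_\psi}=\|T\psi\|^2\ge0$.

\smallskip\noindent\textit{An $L^1$ bound.} If $f:\cU\to H$ is measurable with $|f|\le1$, then
\begin{equation}\label{eq:L1}
\int|Df|\,d\rho\le\|D\|_\cG .
\end{equation}
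Indeed, let $|g|\le1$ and suppose first that $H$ is finite-dimensional. The feature map $a=\frac12(f+g,f-g)$ and the matrix $J=\diag(I,-I)$ give $\ip{D}{\Gamma}=\ip{g}{Df}$. Hence $\ip{g}{Df}\le\|D\|_\cG$. This extends to general $H$ by truncating coordinates. Now take the supremum over $g$.

\smallskip\noindent\textit{The minimax theorem \cite{Fan}.} Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. Let $h:\mathcal K\times\mathcal C\to\R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\min_{\mathcal K}\sup_{\mathcal C}h=\sup_{\mathcal C}\min_{\mathcal K}h$. We apply this to closed balls of a Hilbert space with the weak topology.

\subsection{Proof of Lemma \ref{lem:dual}}

If $\Gamma\in\cG$ and $\|\Gamma\|_2\le1/n$, then $\ip{M}{\Gamma}\le\|M-\kappa\|_\cG+\|\kappa\|_2/n$ for every $\kappa$. Conversely, the minimax theorem gives
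\[
\min_{\|\kappa\|_2\le n}\sup_{\Gamma\in\cG}\Big[\ip{M-\kappa}{\Gamma}+\frac{\|\kappa\|_2}n\Big]
=\sup_{\Gamma\in\cG}\Big[\ip{M}{\Gamma}-(n\|\Gamma\|_2-1)_+\Big].
\]
Put $t=\max\{1,n\|\Gamma\|_2\}$. Since $\ip{M}{\Gamma}\le1$ and $1-1/t\le t-1$, the last bracket is at most $\ip{M}{\Gamma/t}\le\omega_n$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:main}}

Let $D=M-\kappa$ and $f(u)=\E[B|U=u]$. For $i\ne j$ set
\[
W_{ij}=\kappa(U_i,U_j)\ip{B_i}{B_j}-\ip{B_i}{\kappa f(U_i)}-\ip{B_j}{\kappa f(U_j)}+\ip{f}{\kappa f}.
\]
This is the degenerate term of the Hoeffding decomposition. It has conditional mean zero given either sample, and $\E W_{ij}^2\le\|\kappa\|_2^2$. Distinct unordered pairs give uncorrelated terms. The average $W$ of the $W_{ij}$ therefore satisfies
\[
\E W^2\le\frac{2\|\kappa\|_2^2}{n(n-1)}\le\frac{4\|\kappa\|_2^2}{n^2}.
\]
Let $V_i=|B_i|^2-2\ip{B_i}{Mf(U_i)}$. Since $|Mf|\le1$, we have $V_i\in[-1,3]$, and so $\operatorname{Var}V_i\le4$. By \eqref{eq:quad},
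\[
\widehat R-R(\mu)=\frac1n\sum_i(V_i-\E V_i)-W+\frac2n\sum_i\ip{B_i}{Df(U_i)}-\ip{f}{Df}.
\]
Applying \eqref{eq:L1} to the last two terms gives
\[
\E|\widehat R-R(\mu)|\le\frac2{\sqrt n}+\frac{2\|\kappa\|_2}n+3\|D\|_\cG\le\frac2{\sqrt n}+3\omega_n .\qed
\]

\subsection{Tools for the lower bounds}

The first tool removes the features that are large enough to be learned from data.

\begin{lemma}\label{lem:split}
Let $\Gamma\in\cG$ with $\|\Gamma\|_2\le1/n$, and let $N\ge1$. There is $\Gamma'\in\cG$, with a feature map $a'$ satisfying $C_{a'}\preceq I/N$, such that
\[
\|\Gamma'\|_2\le\frac1n,\qquad\ip{M}{\Gamma}\le\ip{M}{\Gamma'}+\frac{\sqrt{2N\tau_N}}n .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be given by $(a,J)$. After a rotation of $\R^r$, the coordinates $a_j$ are orthogonal in $L^2(\rho)$. Put $\lambda_j=\|a_j\|^2$, and call $j$ heavy if $\lambda_j>1/N$. Obtain $a'$ from $a$ by setting the heavy coordinates to zero, and let $\Gamma'$ be given by $(a',J)$. Then $C_{a'}\preceq I/N$.

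Let $\Pi$ be the orthogonal projection of $L^2(\rho)$ onto the span of the heavy $a_j$, and let $\Pi^\perp=I-\Pi$. As operators, $\Gamma'=\Pi^\perp\Gamma\Pi^\perp$. Hence $\|\Gamma'\|_2\le\|\Gamma\|_2$, and
\[
\ip{M}{\Gamma}-\ip{M}{\Gamma'}=\Tr\big[(M\Pi+\Pi M\Pi^\perp)\Gamma\big]\le\frac1n\|M\Pi+\Pi M\Pi^\perp\|_2 .
\]
The two summands are orthogonal in the Hilbert--Schmidt inner product. Each has squared norm at most $\Tr(\Pi M^2\Pi)\le\Tr(\Pi M\Pi)$. Finally, let $\psi$ have the coordinates $a_j/\sqrt{N\lambda_j}$ for heavy $j$. It is a feature map with $C_\psi=I/N$. Therefore $\Tr(\Pi M\Pi)=N\|T\psi\|^2\le N\tau_N$.
\end{proof}

The second tool turns a feature map $\psi:\cU\to\R^r$ into a random prior. Put $s(u)=(2-|\psi(u)|^2)^{1/2}\ge1$. For $\xi\in\R^r$ let $\mu_\xi\in\cP_\pm$ be the law of $(U,B)$, where
\begin{equation}\label{eq:prior}
B=v\,\sign Z,\qquad Z=\ip{\xi}{\psi(U)}+s(U)\,\zeta,
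\end{equation}
and $U\sim\rho$ and $\zeta\sim N(0,1)$ are independent. With $\Phi$ the standard normal distribution function,
\[
\E[B|U=u]=f_\xi(u)\,v,\qquad f_\xi(u)=2\Phi\Big(\frac{\ip{\xi}{\psi(u)}}{s(u)}\Big)-1,\qquad R(\mu_\xi)=1-\|Tf_\xi\|^2 .
\]

\begin{lemma}\label{lem:prior}
Let $\xi,\xi'$ be jointly Gaussian, each with law $N(0,I_r)$, and let $C=\E\,\xi\xi'^{\mathsf T}$.
\begin{itemize}
\item[(i)] For a feasible pair $(U,U')$,
\[
\E\ip{Tf_\xi}{Tf_{\xi'}}=\frac2\pi\,\E\arcsin\Big(\tfrac12\ip{\psi(U)}{C\psi(U')}\Big).
\]
\item[(ii)] If $C_\psi\preceq I/n$, then $\E|R(\mu_\xi)-\E R(\mu_\xi)|\le1.6/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $u,u'$, and let $\zeta,\zeta'$ be further independent standard normal variables. The variables $\ip{\xi}{\psi(u)}+s(u)\zeta$ and $\ip{\xi'}{\psi(u')}+s(u')\zeta'$ are jointly Gaussian and centered. Both have variance $2$, and their correlation is $c=\frac12\ip{\psi(u)}{C\psi(u')}$. The mean of the product of their signs is $\frac2\pi\arcsin c$, and it also equals $\E f_\xi(u)f_{\xi'}(u')$. This includes the case $u=u'$. Now integrate against the law of the feasible pair.

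(ii) The function $2\Phi-1$ is $\sqrt{2/\pi}$-Lipschitz and $s\ge1$. So the map $\xi\mapsto f_\xi\in L^2(\rho)$ is $\sqrt{2/(\pi n)}$-Lipschitz. Since $\|Tf_\xi\|\le1$, the map $\xi\mapsto R(\mu_\xi)$ has Lipschitz constant at most $2\sqrt{2/(\pi n)}\le1.6/\sqrt n$. By the Gaussian Poincar\'e inequality, this constant bounds its standard deviation.
\end{proof}

We will use the expansion $\arcsin t=\sum_{k\ge1}\alpha_kt^k$, in which $\alpha_1=1$ and all $\alpha_k\ge0$.

The third tool is Le Cam's inequality. Let $\mu^+,\mu^-$ be random priors in some class, and let $r_+,r_-\in\R$. Let $\mathbb Q_\pm$ be the law of $n$ samples from $\mu^\pm$, averaged over the prior. If an estimator has expected error at most $\varepsilon$ on the class, then
\begin{equation}\label{eq:lecam}
2\varepsilon+\sum_\pm\E|R(\mu^\pm)-r_\pm|\ \ge\ \sum_\pm\int|\widehat R-r_\pm|\,d\mathbb Q_\pm\ \ge\ |r_+-r_-|\big(1-\TV(\mathbb Q_+,\mathbb Q_-)\big).
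\end{equation}
The second step integrates the triangle inequality against the minimum of $\mathbb Q_+$ and $\mathbb Q_-$.

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

\noindent\textit{Step 1: The parametric term.} Let $B\in\{v,-v\}$ be independent of $U$, with mean $tv$. Then $R=1-t^2$. Compare $t_0=\frac12$ with $t_1=\frac12+\frac1{2\sqrt n}$. The two limits differ by at least $1/(2\sqrt n)$. The Kullback--Leibler divergence of the second sample law from the first is at most $n(t_1-t_0)^2/(1-t_0^2)=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. Thus \eqref{eq:lecam} gives
\begin{equation}\label{eq:param}
\Est_n\ge\frac1{8\sqrt n}.
\end{equation}

\noindent\textit{Step 2: Two random priors.} Choose an admissible function in the definition of $\omega_n$ with value at least $0.96\,\omega_n$. Apply Lemma \ref{lem:split} with $N=n$, and use $\tau_n\le1$. We obtain $\Gamma\in\cG$, given by $(a,J)$, with
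\[
C_a\preceq I/n,\qquad\|\Gamma\|_2\le1/n,\qquad\ip{M}{\Gamma}\ge0.96\,\omega_n-\sqrt{2/n}.
\]
Write $J=J_+-J_-$ with $0\preceq J_\pm\preceq I$. The feature maps $\psi_\pm=J_\pm^{1/2}a$ satisfy $C_{\psi_\pm}\preceq I/n$. With $\Gamma_\pm=\Gamma_{\psi_\pm}$ we have $\Gamma=\Gamma_+-\Gamma_-$. Let $\mu^\pm$ be the prior \eqref{eq:prior} built from $\psi_\pm$ and a standard Gaussian $\xi$. Put $r_\pm=\E R(\mu^\pm)$.

\medskip\noindent\textit{Step 3: The samples are close.} It suffices to compare the laws of $(U_i,Z_i)_{i\le n}$, because the data are the same function of these in both cases. The $U_i$ have the same law in both cases. Given them, and after averaging over $\xi$, the vector $(Z_i)$ has law $N(0,\Sigma_\pm)$. The matrix $\Sigma_\pm$ has diagonal entries $2$ and off-diagonal entries $\Gamma_\pm(U_i,U_j)$. Since $s\ge1$, it satisfies $\Sigma_\pm\succeq I$. The difference $\Delta=\Sigma_+-\Sigma_-$ has zero diagonal, so
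\[
\E\|\Delta\|_F^2=n(n-1)\|\Gamma\|_2^2\le1 .
\]
The Kullback--Leibler divergences between the two laws, in the two directions, add up to
\[
\tfrac12\,\E\Tr\big(\Sigma_-^{-1}\Delta\,\Sigma_+^{-1}\Delta\big)\le\tfrac12\,\E\|\Delta\|_F^2\le\tfrac12 .
\]
Pinsker's inequality gives $\TV(\mathbb Q_+,\mathbb Q_-)\le1/2$.

\medskip\noindent\textit{Step 4: The limits are far apart.} In this step, powers and products of elements of $\cG$ are pointwise. By Lemma \ref{lem:prior}(i) with $\xi'=\xi$,
\[
r_--r_+=\frac2\pi\sum_{k\ge1}\alpha_k2^{-k}\ip{M}{\Gamma_+^k-\Gamma_-^k},\qquad
\Gamma_+^k-\Gamma_-^k=\sum_{j=0}^{k-1}\Gamma\,\Gamma_+^{j}\,\Gamma_-^{k-1-j}.
\]
Each product $\Gamma\,\Gamma_+^j\Gamma_-^{k-1-j}$ lies in $\cG$ and is bounded pointwise by $|\Gamma|$. So it and its negative are admissible in the definition of $\omega_n$. It follows that $|\ip{M}{\Gamma_+^k-\Gamma_-^k}|\le k\,\omega_n$. Moreover,
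\[
\sum_{k\ge2}k\alpha_k2^{-k}=\tfrac12\big(\arcsin'(\tfrac12)-1\big)=\tfrac12\Big(\frac2{\sqrt3}-1\Big)<0.08 .
\]
Therefore
\[
r_--r_+\ge\frac1\pi\big(\ip{M}{\Gamma}-0.16\,\omega_n\big)\ge\frac1\pi\Big(0.8\,\omega_n-\sqrt{2/n}\Big)\ge\frac{\omega_n}4-\frac1{2\sqrt n}.
\]

\noindent\textit{Step 5: Conclusion.} By \eqref{eq:lecam}, Lemma \ref{lem:prior}(ii) and Steps 3 and 4,
\[
2\Est_n+\frac{3.2}{\sqrt n}\ge\frac{\omega_n}8-\frac1{4\sqrt n}.
\]
Hence $\omega_n+n^{-1/2}\le16\Est_n+29\,n^{-1/2}$. By \eqref{eq:param}, the right side is at most $248\Est_n$. \qed

\subsection{Proof of Proposition \ref{prop:train}}

\noindent\textit{Upper bound.} Let $S:L^2(\rho)\to L^2(\nu)$ be a Hilbert--Schmidt operator with integral kernel $S(u,y)$. The inverse map $\widehat\phi(y)=\frac1N\sum_iS(U_i,y)B_i$ has mean $Sf$, and its variance in $L^2(\nu;H)$ is at most $\|S\|_2^2/N$. By \eqref{eq:quad}, and by truncating the coordinates of $f$, its excess error is at most $\sup_{\Gamma\in\cG_+}h(S,\Gamma)$, where
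\[
h(S,\Gamma_\psi)=\|(T-S)\psi\|^2+\|S\|_2^2/N .
\]
The function $h$ is convex and continuous in $S$, and affine in $\Gamma_\psi$. By the minimax theorem it suffices to find, for each $\psi$, an operator $S$ with $\|S\|_2^2\le N$ and $h(S,\Gamma_\psi)\le\tau_N$.

Rotate $\psi$ so that its coordinates are orthogonal, and put $\lambda_j=\|\psi_j\|^2$. Define $S\psi_j=\frac{N\lambda_j}{1+N\lambda_j}T\psi_j$, and let $S$ vanish on the orthogonal complement of the $\psi_j$. Then
\[
h(S,\Gamma_\psi)=\sum_j\|T\psi_j\|^2\,\frac{1+N\lambda_j}{(1+N\lambda_j)^2}=\|T\psi'\|^2,\qquad\psi_j'=\frac{\psi_j}{\sqrt{1+N\lambda_j}}.
\]
Here $\psi'$ is a feature map with $C_{\psi'}\preceq I/N$. Thus $h(S,\Gamma_\psi)\le\tau_N\le1$, which also gives $\|S\|_2^2\le N$.

\medskip\noindent\textit{Lower bound.} Let $\psi$ be a feature map with $C_\psi\preceq I/N$. Draw the prior \eqref{eq:prior} with a standard Gaussian $\xi$. Reveal $(U_i,Z_i)_{i\le N}$ to the learner, which can only help. Let $\xi'$ be a conditionally independent copy of $\xi$ given these data. The best estimate of $Tf_\xi$ is its posterior mean, so \eqref{eq:quad} gives
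\[
\Train_N\ge\E\|Tf_\xi\|^2-\E\ip{Tf_\xi}{Tf_{\xi'}}.
\]
Condition on $U_1,\dots,U_N$. The posterior covariance of $\xi$ is
\[
\Lambda=\Big(I+\sum_{i=1}^Ns(U_i)^{-2}\psi(U_i)\psi(U_i)^{\mathsf T}\Big)^{-1}.
\]
The vectors $\xi,\xi'$ are then jointly Gaussian and standard, with cross-covariance $I-\Lambda$. Put $\Gamma=\Gamma_\psi$ and $\widetilde\Gamma=\Gamma_{(I-\Lambda)^{1/2}\psi}$, so that $\Gamma-\widetilde\Gamma=\Gamma_{\Lambda^{1/2}\psi}$. The difference of pointwise powers
\[
\Gamma^k-\widetilde\Gamma^k=\sum_{j=0}^{k-1}(\Gamma-\widetilde\Gamma)\,\Gamma^j\,\widetilde\Gamma^{k-1-j}
\]
is a sum of elements of $\cG_+$. Its pairing with $M$ is therefore nonnegative. Apply Lemma \ref{lem:prior}(i) and keep only the term $k=1$ of the series. This gives
\[
\Train_N\ge\frac1\pi\,\E\|T\Lambda^{1/2}\psi\|^2=\frac1\pi\sum_{j,l}(\E\Lambda)_{jl}\ip{T\psi_j}{T\psi_l}.
\]
Matrix inversion is operator convex and order reversing, so $\E\Lambda\succeq(I+NC_\psi)^{-1}\succeq I/2$. Hence $\Train_N\ge\|T\psi\|^2/(2\pi)$. Take the supremum over $\psi$. \qed

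\subsection{Proof of Theorem \ref{thm:sqrt}}

If $\psi$ is a feature map with $C_\psi\preceq I/n^2$, then $\|\Gamma_\psi\|_2^2=\Tr C_\psi^2\le n^{-2}\Tr C_\psi\le n^{-2}$. This proves $\tau_{n^2}\le\omega_n$. Conversely, let $\Gamma$ be admissible for $\omega_n$, and take $\Gamma'$ and $a'$ from Lemma \ref{lem:split}. Since $J\preceq I$, we have $\ip{M}{\Gamma'}\le\|Ta'\|^2\le\tau_N$. This proves \eqref{eq:moduli}.

Theorem \ref{thm:main} and Proposition \ref{prop:train} now give $\Train_{n^2}\le\tau_{n^2}\le\omega_n\le250\Est_n$. This is the first inequality of \eqref{eq:sqrt}, and it implies the first inequality of \eqref{eq:complexity}. Using $\tau_N\le2\pi\Train_N$, they also give
\[
\Est_n\le19\Train_N+\frac{11\sqrt{N\Train_N}}n+\frac2{\sqrt n}.
\]
For the second inequality of \eqref{eq:sqrt}, take $N=n^2$ and use $\Train_N\le1$. For the second inequality of \eqref{eq:complexity}, take $N=N^*(\varepsilon)$ and let $n$ be the stated integer. The three terms are then at most $19\varepsilon$, $11\varepsilon$ and $2\varepsilon$. \qed

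\subsection{Proof of Proposition \ref{prop:gauss}}

The feasible pair is jointly Gaussian, with standard marginals and cross-covariance $\theta I_m$. By Mehler's formula, $M$ multiplies the Hermite polynomials of degree $j$ by $\theta^j$. Let $\Pi$ be the projection onto the polynomials of degree less than $k$. Its rank is at most $(m+1)^{k-1}$, and $0\preceq M-M\Pi\preceq\theta^kI$.

(i) Take $\kappa=M\Pi$ in \eqref{eq:dual}. For $\Gamma\in\cG$ with feature map $a$, we have $\ip{M-\kappa}{\Gamma}\le\theta^k\Tr C_a\le\theta^k$. Also $\|\kappa\|_2^2\le\operatorname{rank}\Pi$.

(ii) If $C_\psi\preceq I/N$, the operator $\Gamma_\psi$ has norm at most $1/N$. Hence
\begin{equation}\label{eq:tauup}
\tau_N\le\theta^k+(m+1)^{k-1}/N .
\end{equation}
For a lower bound put $\tilde u=\sqrt m\,u/|u|$. For each $k$-element set $S\subset\{1,\dots,m\}$ let $\psi_S(u)=\binom mk^{-1/2}\prod_{i\in S}\tilde u_i$. Maclaurin's inequality gives $|\psi|\le1$. By sign and permutation symmetry the coordinates of $\psi$ are orthogonal and have equal norms. So $C_\psi\preceq I/\binom mk$. As $m\to\infty$,
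\[
\|T\psi\|^2=\E\prod_{i=1}^k\widetilde U_i\widetilde U_i'\ \longrightarrow\ \E\prod_{i=1}^kU_iU_i'=\theta^k .
\]
Indeed, $|U|/\sqrt m$ and $|U'|/\sqrt m$ tend to $1$ in probability. The products are uniformly integrable, because the even moments of $\widetilde U_1$ are at most those of $U_1$. Thus $\tau_N\ge\theta^k-o(1)$ whenever $N\le\binom mk$.

For the limit of $\tau_n$, take $N=n$ and $k=\lceil\gamma\rceil$, and combine this with \eqref{eq:tauup}. For the limit of $\omega_n$, take $N=n^2$ and $k=\lceil2\gamma\rceil$, and use $\omega_n\ge\tau_{n^2}$ and (i).

(iii) Under $\mu^+$ let $U\sim N(0,I_m)$, and let $B$ be an independent random sign times $v$. Then $R(\mu^+)=1$. Let $\mu^-$ be the empirical measure of $n^2$ independent draws from $\mu^+$. A sample of size $n$ from $\mu^-$ uses distinct draws with probability at least $1/2$. On that event it is an independent sample from $\mu^+$. Hence $\TV(\mathbb Q_+,\mathbb Q_-)\le1/2$.

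Under $\mu^-$, decode by choosing the atom $U_j$ nearest to $Y$. If the true atom is $U_i$, another atom $U_j$ is at least as near with probability at most $\exp(-|U_i-U_j|^2/(8\sigma^2))$. A wrong choice costs at most $4$. Therefore
\[
\E R(\mu^-)\le4n^2\,\E\exp\Big(-\frac{|U_1-U_2|^2}{8\sigma^2}\Big)=4n^2\Big(1+\frac1{2\sigma^2}\Big)^{-m/2}\le\frac14 .
\]
Now \eqref{eq:lecam} with $r_+=1$ and $r_-=0$ gives $2\varepsilon+\frac14\ge\frac12$. \qed

\subsection{Proof of Theorem \ref{thm:pool}}

\noindent\textit{Step 1: The empirical problem.} Let $\widehat\mu$ be the empirical law of the $K$ signals. The renaming of the indices is a permutation that depends only on $I_1,\dots,I_n$. The signals are exchangeable, and permuting them permutes the rows and columns of $Q$. So the joint law of $(\widehat R,\widehat\mu)$ is unchanged if we omit the renaming. Then, given the signals, the $n$ samples are independent draws from a prior for the empirical problem whose accuracy limit is $R(\widehat\mu)$. Theorem \ref{thm:main} gives
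\[
\E|\widehat R-R(\widehat\mu)|\le3\,\E\,\widehat\omega+2/\sqrt n .
\]

\noindent\textit{Step 2: Empirical and true limits.} The optimal inverse map for $\widehat\mu$ is $g=\sum_jw_jB_j$. Let $g_1$ be the corresponding map built without the first signal. Let $Y_1\sim P(\cdot|U_1)$. Almost surely,
\[
B_1-g(Y_1)=(1-w_1(Y_1))\,(B_1-g_1(Y_1)).
\]
The map $g_1$ takes values in the unit ball and is independent of $(B_1,Y_1)$. Also $\E\,w_1(Y_1)=\E\,\widehat\eta$. Using $(1-w)^2\ge1-2w$, we obtain
\[
\E R(\widehat\mu)=\E|B_1-g(Y_1)|^2\ge\E|B_1-g_1(Y_1)|^2-8\,\E\,\widehat\eta\ge R(\mu)-8\,\E\,\widehat\eta .
\]
In the other direction, use the optimal map for $\mu$ on $\widehat\mu$. This bounds $R(\widehat\mu)$ by an average of $K$ independent variables in $[0,4]$ with mean $R(\mu)$. Hence $\E(R(\widehat\mu)-R(\mu))_+\le1/\sqrt K$. Since $|t|=2t_+-t$, it follows that
\[
\E|R(\widehat\mu)-R(\mu)|\le2/\sqrt K+8\,\E\,\widehat\eta .
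\]
Together with Step 1, this proves the error bound.

\medskip\noindent\textit{Step 3: The limit of $\widehat\eta$.} Let $L(u,y)$ be the density of $(U,Y)$ with respect to $\rho\otimes\nu$, and write $L_i=L(U_i,\cdot)$. The operator $M$ has the integral kernel $h(u,u')=\int L(u,y)L(u',y)\,d\nu(y)$, which is a probability density for $\rho\otimes\rho$. Moreover,
\[
K\widehat M_{12}=\int\frac{L_1L_2}{\frac1K\sum_lL_l}\,d\nu,\qquad
\E\,K\widehat M_{12}=\frac{K}{K-1}\,(1-\E\,\widehat\eta).
\]
The second identity holds because the rows of $\widehat M$ sum to one. By the strong law of large numbers, the integrand converges almost everywhere to $L_1L_2$, whose total integral is $1$. Fatou's lemma forces $\E\,\widehat\eta\to0$. Scheff\'e's lemma then gives
\begin{equation}\label{eq:scheffe}
\E|K\widehat M_{12}-h(U_1,U_2)|\to0 .
\end{equation}

\noindent\textit{Step 4: The limit of $\widehat\omega$.} Let $\kappa$ minimize \eqref{eq:dual} for the true problem, and fix $\delta>0$. Choose a finite measurable partition $(A_j)$ of $\cU$ and a symmetric function $D$, equal to a constant $D_{jl}$ on each $A_j\times A_l$, with $\|h-\kappa-D\|_{L^1}\le\delta$. The norm $\|\cdot\|_\cG$ of an integral operator is at most the $L^1$ norm of its kernel. Thus $\|D\|_\cG\le\|M-\kappa\|_\cG+\delta$. Averaging feature maps over the cells shows that
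\[
\|D\|_\cG=\sup\sum_{j,l}D_{jl}\,\rho(A_j)\rho(A_l)\ip{z_j}{Jz_l},
\]
where $|z_j|\le1$ and $-I\preceq J\preceq I$. This is a continuous function of the cell masses. The same formula, with the empirical masses, gives the norm of $\widehat D(i,j)=D(U_i,U_j)$ in the empirical problem. Hence $\E\|\widehat D\|_\cG\to\|D\|_\cG$.

Put $\widehat\kappa(i,j)=\kappa(U_i,U_j)$ for $i\ne j$, and $\widehat\kappa(i,i)=0$. Then $\E\|\widehat\kappa\|_2\le\|\kappa\|_2$. Separating the diagonal terms and using \eqref{eq:scheffe}, we get
\[
\E\,\frac1{K^2}\sum_{i,j}\big|K\widehat M_{ij}-\widehat\kappa(i,j)-\widehat D(i,j)\big|
\le\E\,\widehat\eta+\frac{\|D\|_\infty}K+\delta+o(1)=\delta+o(1).
\]
Using $\widehat\kappa$ in \eqref{eq:dual} for the empirical problem therefore gives $\limsup\E\,\widehat\omega\le\omega_n+2\delta$. Let $\delta\to0$. \qed

\end{document}
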